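# EXACT CONVEX RELAXATION OF HIGHER ORDER IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lower semicontinuous (lsc) convex hull of a function bounded from below can have minimizers unrelated to those of the function. We characterize the infinite-dimensional Banach spaces in which this defect disappears once the relaxed variable records moments up to a fixed order. For weakly lsc functions that grow at least linearly after a linear perturbation, the relaxation of order two in the weak operator topology is always exact if and only if the space has the Radon–Nikodým property. For norm lsc functions, with no growth condition, the relaxation of order two in the projective norm is always exact if and only if the space is isomorphic to a Hilbert space. In spaces with the approximation property, order $k$ is exact for all lsc functions with bounded domain if and only if there is a separating polynomial of degree at most $k$. In the same spaces and for even $k$, a closure-free integral formula for the relaxed argmin set holds for all lsc functions if and only if there is a $k$-homogeneous separating polynomial. We also determine when countable convex combinations suffice for continuous functions of fast growth.

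**Key words.** lower semicontinuous convex hull, argmin set, asymptotic function, moment relaxation, Radon–Nikodým property, separating polynomial

**AMS subject classifications.** 49J45, 90C26, 46B22, 46G25, 44A60

## 1. Introduction

The purpose of this paper is to find out when the solutions of a nonconvex problem on a Banach space can be recovered from a convex relaxation without any compactness assumption. The answer depends on the geometry of the space.

Let $f:X\to\mathbb R\cup\{+\infty\}$ have a finite infimum, and let $\overline{\mathrm{co}}f$ be its lsc convex hull. The two functions have the same infimum, and

$$\overline{\mathrm{co}}(\operatorname{argmin}f)\subset\operatorname{argmin}\overline{\mathrm{co}}f. \tag{1}$$

For lsc epi-pointed functions on $\mathbb R^n$, Benoist and Hiriart-Urruty [1] described the gap in (1) by means of the asymptotic function $f^\infty$:

$$\operatorname{argmin}\overline{\mathrm{co}}f=\operatorname{co}(\operatorname{argmin}f)+\operatorname{co}(\operatorname{argmin}f^\infty). \tag{2}$$

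Correa and Hantoute [3, Theorem 11(ii)] proved (2), with closed convex hulls, in locally convex spaces. They assume that $f$ is weakly lsc and that $f^*$ is finite and continuous at some point for a topology compatible with the duality. The second assumption makes the sublevel sets of a linear perturbation of $f$ weakly compact. In a reflexive space it amounts to the growth condition

$$f\ge x^*+c\|\cdot\|-r\quad\text{for some }x^*\in X^*,\ c>0,\ r\in\mathbb R; \tag{3}$$

see [3, Proposition 13]. Related representations under compactness are given in [19]. The formulas that hold without such assumptions [3, 14] involve approximate or generalized minimizers, and so do not produce a solution of the initial problem.

This limitation is inherent in $\overline{\mathrm{co}}f$. Let $f=1/n$ at the points $\pm e_n$ of $\ell^p$ and $f=+\infty$ elsewhere. Then (3) holds and $f$ has no minimizer, yet the origin minimizes $\overline{\mathrm{co}}f$. This function is norm lsc on $\ell^2$ and even weakly lsc on $\ell^1$.

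We therefore convexify $f$ as a function of $(x,x\otimes x,\dots,x^{\otimes k})$, as is done in moment relaxations [10, 13] and, in dual form, in abstract convexity [6]. This gives a convex function $\overline{\mathrm{co}}_kf$, which is $\overline{\mathrm{co}}f$ when $k=1$. For $k=2$ there is also a version $\overline{\mathrm{co}}_wf$ adapted to the weak topology. We call a relaxation *exact* for $f$ if the first moments of its solutions form a dense subset of $\overline{\mathrm{co}}(\operatorname{argmin}f)$. Exactness closes the gap in (1). It implies that the initial problem is solvable whenever the relaxed one is.

For an infinite-dimensional Banach space $X$ and functions with finite infimum, we prove the following.

- The relaxation $\overline{\mathrm{co}}_wf$ is exact for all weakly lsc $f$ satisfying (3) if and only if $X$ has the Radon–Nikodým property (Theorem 2).
- The relaxation $\overline{\mathrm{co}}_2f$ is exact for all norm lsc $f$ if and only if $X$ is isomorphic to a Hilbert space (Corollary 11).
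- The analogue of (2) describes the finite-rank minimizers of $\overline{\mathrm{co}}_kf$, for some even $k$ and all norm lsc $f$, if and only if $X$ has a separating polynomial (Corollary 11).
- If $X$ has the approximation property, the admissible orders can be identified. Exactness for all lsc $f$ with bounded domain corresponds to a separating polynomial of degree at most $k$ (Theorem 9). For even $k$, an integral form of (2), valid for all lsc $f$ and all relaxed minimizers, corresponds to a $k$-homogeneous one (Theorem 10).

For instance, on $L^4$ exactness for all lsc functions begins at order $4$, and the integral formula holds at the orders $4,8,12,\dots$ but fails at the orders $6,10,14,\dots$. On $L^3$ no order is exact for all lsc functions.

The closest earlier results come from quantum information theory. Shirokov [21, Proposition 3] and Protasov and Shirokov [18, Proposition 6] represent lsc convex hulls by measures on the set of density operators and on other $\mu$-compact sets. For $k=2$ and a separable Hilbert space, our Proposition 5(b) is a real, homogenized form of their representation, and the underlying tightness criterion goes back to Prokhorov [17]. Measures at infinity are familiar from the finite-dimensional moment problem [7]. The contribution here lies in the characterizations above and in the sharp orders. The latter require a random walk argument (Lemma 4), since a separating polynomial need be neither homogeneous nor nonnegative.

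Section 2 contains the notation. Section 3 treats weakly lsc functions. Section 4 develops the asymptotic analysis needed for norm lsc functions. Section 5 shows that measures can be discretized while their moments are preserved up to degree three, but not in general up to degree four. The formulas for the argmin sets are collected in section 6.

## 2. Notation

Throughout, $X$ is an infinite-dimensional real Banach space with origin $\theta$, closed unit ball $B_X$, and unit sphere $S_X$. **Every function denoted by $f$ maps $X$ to $\mathbb R\cup\{+\infty\}$ and has a finite infimum.** Unless qualified, "lsc" refers to the norm. Measures are finite, nonnegative, and Radon, and $\emptyset+A=\emptyset$. We abbreviate the Radon–Nikodým property to RNP and the approximation property to AP; see [5].

For $k\ge1$, let $\mathcal P_k$ be the space of continuous polynomials $P=P_0+\dots+P_k$ on $X$, where $P_j$ is $j$-homogeneous, with the norm
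$$\|P\|:=\sup_x\frac{|P(x)|}{(1+\|x\|)^k}.$$
Define $\delta(x),\delta^\infty(x)\in\mathcal P_k^*$ by
$$\langle P,\delta(x)\rangle:=P(x),\qquad\langle P,\delta^\infty(x)\rangle:=P_k(x).$$
Let $M_k^0$ be the linear span of $\delta(X)$, whose elements are said to have *finite rank*, and let $M_k$ be its norm closure. Interpolation along a line gives $\delta^\infty(x)\in M_k^0$. By polarization, $\delta$ is a continuous $M_k$-valued polynomial of degree $k$, so $M_k^*=\mathcal P_k$. Up to isomorphism, $M_k$ is the sum of the symmetric projective tensor powers of $X$ of orders $0,\dots,k$.

The *mean* is the bounded linear map $m:M_k\to X$ with $m(\delta(x))=x$. A bounded operator $A$ on $X$ induces an operator $A_\#$ on $M_k$, with $A_\#\delta(x)=\delta(Ax)$ and $\|A_\#\|\le\max\{1,\|A\|\}^k$.

Let $W$ be the space of pairs $(m,\Sigma)$, where $m\in X$ and $\Sigma:X^*\to X$ is bounded, linear, and symmetric. We again call $m$ the mean. We give $W$ the locally convex topology generated by the functionals $\phi(m)$ and $\phi(\Sigma\phi)$, $\phi\in X^*$. The operator $\phi\mapsto\phi(x)x$ is denoted by $x\otimes x$.

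**DEFINITION 1.** *The relaxation $\overline{\mathrm{co}}_kf$ is the lsc convex hull on $M_k$ of the function equal to $f(x)$ at $\delta(x)$ and to $+\infty$ off $\delta(X)$. The relaxation $\overline{\mathrm{co}}_wf$ is defined in the same way on $W$, with $(x,x\otimes x)$ in place of $\delta(x)$. A relaxation is exact for $f$ if the closure of the set of means of its minimizers equals $\overline{\mathrm{co}}(\operatorname{argmin}f)$.*

Both relaxations have infimum $\inf f$, and every point of $\operatorname{co}(\operatorname{argmin}f)$ is the mean of a relaxed minimizer. The domain of $\overline{\mathrm{co}}_kf$ lies in the hyperplane $\langle1,T\rangle=1$, on which

$$\overline{\mathrm{co}}_kf(T)=\sup\{\langle P,T\rangle\mid P\in\mathcal P_k,\ P\le f\}. \tag{4}$$

If this value is finite, there are finitely supported probabilities $\mu_n$ on $\operatorname{dom}f$ such that

$$\int\delta\,d\mu_n\to T,\qquad\limsup_n\int f\,d\mu_n\le\overline{\mathrm{co}}_kf(T). \tag{5}$$

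For a Hilbert space and $k=2$, the hyperplane consists of the pairs $(m,\Sigma)$ with $\Sigma$ self-adjoint and of trace class.

A continuous polynomial $P$ is *separating* if $P(\theta)=0$ and $P\ge1$ on $S_X$. We use the following known facts.

**(F1)** A space with a separating polynomial has a bump function with Lipschitz derivative, and hence is superreflexive [4, Chapter V]. It therefore has finite cotype [16]: there are $r<\infty$ and $\kappa>0$ such that $\mathbb E\|\sum\epsilon_ix_i\|^r\ge\kappa\sum\|x_i\|^r$ for all finite families $(x_i)$, where the $\epsilon_i$ are independent random signs.

**(F2)** In a reflexive space with the AP, the identity is the pointwise limit of a net of finite-rank contractions (Grothendieck; see [5, Chapter VIII]).

**(F3)** Let $(\pi_n)$ be finitely supported measures of bounded mass on a Banach space. Suppose that for every $\eta>0$ some compact set $K$ satisfies $\limsup_n\pi_n\{\operatorname{dist}(\cdot,K)>\eta\}\le\eta$. Then $(\pi_n)$ is tight, and so has a narrowly convergent subsequence [17].

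**(F4)** Given a measure on a set and finitely many integrable real functions, some finitely supported measure on that set gives them the same integrals (Richter; see [20, Theorem 1.24]).

## 3. Weakly lsc functions via vector measures

In this section, the second moment forces a limiting vector measure to take its values in $X$ rather than in $X^{**}$. The connection between the RNP and cylindrical measures is classical [8]. A characterization of the RNP through weakly closed bounded sets was given by Bourgain [2].

**PROPOSITION 1.** *Assume that $X$ has the RNP and that $f$ is weakly lsc and satisfies (3). If $\alpha:=\overline{\mathrm{co}}_wf(m,\Sigma)<+\infty$, then $m$ is the barycenter of a probability $\mu$ with $\int f\,d\mu\le\alpha$.*

*Proof.* There is a net of finitely supported probabilities $\mu_\gamma$ such that, for all $\phi\in X^*$,
$$\int\phi\,d\mu_\gamma\to\phi(m),\qquad\int\phi^2d\mu_\gamma\to\phi(\Sigma\phi),\qquad\limsup\int f\,d\mu_\gamma\le\alpha.$$
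By (3), $C:=\limsup\int\|x\|\,d\mu_\gamma$ is finite.

Embed $X$ in the compact space $\Omega:=[-\infty,+\infty]^{X^*}$, whose coordinates we denote by $g_\phi$. Along a subnet, the images of the $\mu_\gamma$ converge to a probability $\mathbb P$ on $\Omega$. By lower semicontinuity,

$$\mathbb Eg_\phi^2\le\phi(\Sigma\phi),\qquad\mathbb E\max_{i\le n}|g_{\phi_i}|\le C\quad(\phi_1,\dots,\phi_n\in B_{X^*}). \tag{6}$$

The set on which $g_\phi,g_\psi,g_{a\phi+\psi}$ are finite and $g_{a\phi+\psi}\ne ag_\phi+g_\psi$ is open and misses $X$, so it is $\mathbb P$-null. Thus $\phi\mapsto g_\phi$ is a linear map into $L^2(\mathbb P)$. Truncation and the bound on the second moments give $\mathbb Eg_\phi=\phi(m)$.

For a Borel set $A\subset\Omega$, define a linear functional on $X^*$ by $\Phi(A)\phi:=\mathbb E[1_Ag_\phi]$. Then

$$|\Phi(A)\phi|\le\mathbb P(A)^{1/2}\,\phi(\Sigma\phi)^{1/2}. \tag{7}$$

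Let $\mathcal H$ be the Hilbert space generated by $X^*$ with the semi-inner product $\phi(\Sigma\psi)$. By (7), $\Phi(A)$ is represented by some $h\in\mathcal H$. If $\psi_n\in X^*$ tends to $h$ in $\mathcal H$, then
$$|\Phi(A)\phi-\phi(\Sigma\psi_n)|\le\|h-\psi_n\|_{\mathcal H}\,\|\Sigma\|^{1/2}\|\phi\|.$$
Hence $\Phi(A)$ is the norm limit of the vectors $\Sigma\psi_n$, and so belongs to $X$.

By (7), $\Phi$ is countably additive and $\mathbb P$-continuous. By (6), its variation is at most $C$. The RNP gives a density $\xi\in L^1(\mathbb P;X)$, and $g_\phi=\phi(\xi)$ almost surely for each $\phi$. The law $\mu$ of $\xi$ therefore has barycenter $m$.

Let $U$ be weakly open and let $K\subset U$ be compact. Between $K$ and $U$ lies a set of the form $\{x\mid(\phi_1(x),\dots,\phi_n(x))\in V\}$ with $V\subset\mathbb R^n$ open. The corresponding subset of $\Omega$ is open, so $\mu(K)\le\liminf\mu_\gamma(U)$. Consequently $\mu(U)\le\liminf\mu_\gamma(U)$. Apply this to the sets $U_{j,n}:=\{f>\inf f+j2^{-n}\}$. The functions $\inf f+2^{-n}\sum_{j=1}^{4^n}1_{U_{j,n}}$ then have $\mu$-integral at most $\alpha$, and they increase to $f$. ∎

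**THEOREM 2.** *The following are equivalent:*

(i) *$X$ has the RNP;*

(ii) *$\overline{\mathrm{co}}_wf$ is exact for every weakly lsc $f$ satisfying (3);*

(iii) *every Lipschitz, weakly lsc $f\ge\|\cdot\|-1$ attains its infimum whenever $\overline{\mathrm{co}}_wf$ does.*

*Proof.* If $(m,\Sigma)$ is a relaxed minimizer, the measure in Proposition 1 is carried by $\operatorname{argmin}f$. Thus (i) implies (ii), which implies (iii).

Suppose that (i) fails. Then some operator $U:L^1[0,1]\to X$ of norm one has no bounded Bochner density [5, Chapters III and V]. Let $\xi_n$ equal $2^nU1_I$ on each dyadic interval $I$ of length $2^{-n}$, and put $g_\phi:=U^*\phi$. By martingale convergence, $\phi(\xi_n)\to g_\phi$ boundedly almost everywhere.

Let $X_0$ be the closure of the range of $U$. It is separable, so some sequence $(\phi_i)\subset B_{X^*}$ is norming for it. Put $Jx:=(\phi_i(x))_i$ and $g:=(g_{\phi_i})_i$, with values in $\mathbb R^{\mathbb N}$. By the Lusin–Souslin theorem, $J(X_0)$ is Borel and $J_{|X_0}$ has a Borel inverse. If $g$ belonged to $J(X_0)$ almost everywhere, then $(J_{|X_0})^{-1}g$ would be a density of $U$ bounded by one. Hence there is a compact set $K\subset\mathbb R^{\mathbb N}\setminus J(X_0)$ such that $G:=\{g\in K\}$ has measure $|G|>0$.

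With $d(a,b):=\sum_i2^{-i}\min\{1,|a_i-b_i|\}$, define
$$f(x):=d(Jx,K)+\operatorname{dist}(x,B_{X_0}).$$
The first term is weakly continuous and the second is convex. So $f$ is Lipschitz and weakly lsc, $f\ge\|\cdot\|-1$, and $f>0$ everywhere. On $G$ we have $f(\xi_n)\to0$ boundedly. Therefore $\inf f=0$ is not attained.

Set $m:=|G|^{-1}U1_G$ and $\Sigma\phi:=|G|^{-1}U(1_Gg_\phi)$. Since $\psi(\Sigma\phi)=|G|^{-1}\int_Gg_\phi g_\psi$, the pair $(m,\Sigma)$ belongs to $W$ and is the limit of $|G|^{-1}\int_G(\xi_n,\xi_n\otimes\xi_n)$. Thus $\overline{\mathrm{co}}_wf(m,\Sigma)=0$, and (iii) fails. ∎

Theorem 2 applies to every separable dual space, and it does not require weak* lower semicontinuity. Condition (3) cannot simply be omitted.

*Example 1.* On $\ell^2$, the function $f(x)=\sum_i2^{-i}\min\{1,\big||x_i|-i^{-1/2}\big|\}$ is weakly continuous, and its infimum $0$ is not attained. The random vectors $\sum_{i\le n}\epsilon_ii^{-1/2}e_i$ show that $(\theta,\operatorname{diag}(1/i))$ minimizes $\overline{\mathrm{co}}_wf$.

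## 4. Asymptotic analysis

We now drop both weak lower semicontinuity and (3), and work in $M_k$.

**DEFINITION 2.** *The asymptotic function of order $k$ of $f$ is*
$$f_k^\infty(u):=\liminf_{t\to0^+,\ v\to u}t^kf(v/t),$$
*where $v\to u$ in norm.*

This function is lsc, nonnegative, and positively homogeneous of degree $k$, and it vanishes at $\theta$. Hence $\operatorname{argmin}f_k^\infty$ is the closed cone $\{f_k^\infty=0\}$.

A pair $(\mu,\nu)$ is *admissible* if $\mu$ is a probability on $X$ with $\int\|x\|^kd\mu<\infty$ and $\nu$ is a measure on $S_X$. For such a pair we set
$$[\mu,\nu]:=\int\delta\,d\mu+\int\delta^\infty d\nu\in M_k.$$
Since $P\le f$ implies $P_k\le f_k^\infty$, formula (4) gives

$$\overline{\mathrm{co}}_kf([\mu,\nu])\le\int f\,d\mu+\int f_k^\infty d\nu. \tag{8}$$

Our task is to represent relaxed points with equality in (8). We need two lemmas.

**LEMMA 3.** *Assume that $X$ has a separating polynomial. Let $T\in M_k$ satisfy $\langle1,T\rangle=1$, and suppose that $T\in M_k^0$ or that $X$ has the AP. Then there is $c\ge1$ such that, for every $\varepsilon>0$, some finite-rank operator $R$ satisfies*
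$$\|I-R\|\le c,\qquad\|(I-R)_\#T-\delta(\theta)\|<\varepsilon.$$

*Proof.* If $T=\sum_{i\le n}a_i\delta(x_i)$, take a projection onto the span of the $x_i$. If $X$ has the AP, take the net $(R_\gamma)$ provided by (F1) and (F2). The operators $(I-R_\gamma)_\#$ have norm at most $2^k$. They converge to $T\mapsto\langle1,T\rangle\delta(\theta)$ pointwise on $\delta(X)$, and hence on $M_k$. ∎

The next lemma shows that an inequality on one sphere controls all bounded distributions, with no increase in the degree.

**LEMMA 4.** *Assume that $X$ has a separating polynomial $P\in\mathcal P_k$. For all $L,\eta>0$ there is $\varepsilon>0$ such that every finitely valued random vector $\xi$ with*
$$\|\xi\|\le L,\qquad\|\mathbb E\delta(\xi)-\delta(\theta)\|\le\varepsilon$$
*satisfies $\mathbb P(\|\xi\|>\eta)\le\eta$.*

*Proof.* Since $P$ is Lipschitz on bounded sets, there is $\rho\in(0,1]$ such that $P(x)\ge1/2$ whenever $1\le\|x\|\le1+\rho$. Put $s:=\min\{1,\rho/L\}$ and $C:=2^k\|P\|$. With $r,\kappa$ as in (F1), choose positive integers $N$ and $j$ such that
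$$\kappa Ns^r\eta^{r+1}\ge2^r+1,\qquad\tfrac12(1-\beta)-C\beta\ge\tfrac14,\quad\text{where }\beta:=(1-N^{-r})^j.$$
These constants do not depend on $\xi$.

Suppose that $\|\xi\|\le L$ and $\mathbb P(\|\xi\|>\eta)>\eta$. Let $(Z_n)$ be the random walk started at $\theta$ whose steps are independent copies of $\zeta:=s\epsilon\xi$, where $\epsilon$ is an independent random sign. The steps are symmetric, so (F1) gives $\mathbb E\|Z_N\|^r\ge2^r+1$. Since $\|Z_N\|\le N$, we obtain $\mathbb P(\|Z_N\|>2)\ge N^{-r}$.

Let $\tau$ be the first $n$ with $\|Z_n\|\ge1$. If $\tau>jN$, each of the first $j$ blocks of $N$ steps has a sum of norm at most $2$. Hence $\mathbb P(\tau>jN)\le\beta$. Moreover $P(Z_\tau)\ge1/2$ when $\tau$ is finite, and $P\ge-C$ on $B_X$. It follows that

$$\mathbb EP(Z_{\min\{\tau,jN\}})\ge\tfrac14. \tag{9}$$

For $x\in B_X$, the polynomials $y\mapsto P(x\pm sy)$ have norm at most $C$. Therefore
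$$|\mathbb EP(x+\zeta)-P(x)|\le C\|\mathbb E\delta(\xi)-\delta(\theta)\|.$$
Conditioning on the past at each step before $\tau$, we see that the left-hand side of (9) is at most $jNC\|\mathbb E\delta(\xi)-\delta(\theta)\|$. Thus $\varepsilon:=(5jNC)^{-1}$ has the required property. ∎

**PROPOSITION 5.** *Let $f$ be lsc and let $\overline{\mathrm{co}}_kf(T)<+\infty$. Suppose that $T\in M_k^0$ or that $X$ has the AP, and assume one of the following:*

(a) *$X$ has a separating polynomial of degree at most $k$, and $\operatorname{dom}f$ is bounded;*

(b) *$X$ has a $k$-homogeneous separating polynomial.*

*Then $T=[\mu,\nu]$ for an admissible pair giving equality in (8), with $\nu=0$ in case (a). If $T\in M_k^0$, both measures can be taken finitely supported.*

*Proof.* Take $(\mu_n)$ as in (5) and $c$ as in Lemma 3.

(a) Let $\operatorname{dom}f\subset LB_X$ and fix $\eta>0$. Choose $\varepsilon$ by Lemma 4 for the parameters $cL$ and $\eta$, and then choose $R$ by Lemma 3. For large $n$, Lemma 4 applies to $x-Rx$, where $x$ has law $\mu_n$. It gives $\mu_n\{\|x-Rx\|>\eta\}\le\eta$. Since $R(LB_X)$ is relatively compact, (F3) provides a narrow limit $\mu$ of a subsequence.

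Polynomials are bounded and continuous on $LB_X$, so $T=[\mu,0]$. Lower semicontinuity gives $\int f\,d\mu\le\overline{\mathrm{co}}_kf(T)$.

(b) Let $q\ge\|\cdot\|^k$ be the given polynomial. Note that $k$ is even. On
$$S:=\{(t,x)\mid t\ge0,\ t+\|x\|=1\}$$
define $\tilde P(t,x):=\sum_jt^{k-j}P_j(x)$ and
$$\tilde f(t,x):=t^kf(x/t)\quad(t>0),\qquad\tilde f(0,x):=f_k^\infty(x).$$
Each $\tilde P$ is bounded and continuous on $S$, while $\tilde f$ is lsc and bounded from below.

Let $\pi_n$ be the image of $(1+\|x\|)^k\mu_n$ under $x\mapsto(1,x)/(1+\|x\|)$. Then
$$\int\tilde P\,d\pi_n=\int P\,d\mu_n,\qquad\int\tilde f\,d\pi_n=\int f\,d\mu_n.$$
The masses are bounded, because $\pi_n(S)\le2^k\int(1+q)\,d\mu_n$. For $R$ as in Lemma 3,
$$\limsup_n\,\eta^k\pi_n\{\|x-Rx\|>\eta\}\le\langle q,(I-R)_\#T\rangle\le\|q\|\varepsilon.$$
As $\varepsilon$ is arbitrary and $[0,1]\times R(B_X)$ is relatively compact, (F3) applies. A subsequential limit $\pi$ satisfies
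$$\int\tilde P\,d\pi=\langle P,T\rangle\quad(P\in\mathcal P_k),\qquad\int\tilde f\,d\pi\le\overline{\mathrm{co}}_kf(T).$$

Let $\mu$ be the image of $t^k\pi_{|\{t>0\}}$ under $(t,x)\mapsto x/t$, and let $\nu$ be the restriction of $\pi$ to $\{0\}\times S_X$. Taking $P=1$ shows that $\mu$ is a probability. Also $\int(1+\|x\|)^kd\mu=\pi\{t>0\}<\infty$. So the pair is admissible, represents $T$, and gives equality in (8).

Finally, let $T\in\operatorname{span}\delta(E)$ for a finite-dimensional subspace $E$. For $\phi\in E^\perp$, test the representation with $\phi^2$ in case (a), where necessarily $k\ge2$, and with $\phi^k$ in case (b). This shows that the supports of $\mu$ and $\nu$ lie in $E$. Now apply (F4) to each measure, using the polynomials of degree at most $k$ on $E$ together with $f$, respectively $f_k^\infty$. ∎

We turn to the obstructions.

**LEMMA 6.** *Let $Y\subset X$ be a closed subspace of finite codimension.*

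(i) *If $X$ has no separating polynomial of degree at most $k$, then $\delta(\theta)\in\overline{\mathrm{co}}\,\delta(S_Y)$.*

(ii) *If $k$ is even and $X$ has no $k$-homogeneous separating polynomial, then $0\in\overline{\mathrm{co}}\,\delta^\infty(S_Y)$.*

*Proof.* Let $R$ be a finite-rank projection with kernel $Y$, and let $|\cdot|$ be a Euclidean norm on its range. If the conclusion of (i) fails, separation gives $P\in\mathcal P_k$ with $P(\theta)=0$ and $P\ge2$ on $S_Y$. In particular $k\ge2$. By uniform continuity, $P(x)\ge1$ for all $x\in S_X$ with $|Rx|$ small enough. Hence $P+C|R\,\cdot|^2$ is separating for large $C$, a contradiction. For (ii), argue in the same way with $P_k+C|R\,\cdot|^k$. ∎

**PROPOSITION 7.** (i) *Under the assumption of Lemma 6(i), there is an lsc $f$ with bounded domain and no minimizer such that $\delta(\theta)$ minimizes $\overline{\mathrm{co}}_kf$.*

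(ii) *Under the assumption of Lemma 6(ii), there are an lsc $f$ with $\operatorname{argmin}f_k^\infty=\{\theta\}$ and a minimizer of $\overline{\mathrm{co}}_kf$ that differs from $[\mu,0]$ for every admissible pair $(\mu,0)$ with $\mu$ carried by $\operatorname{argmin}f$.*

*Proof.* We choose inductively closed subspaces $X=Y_1\supset Y_2\supset\cdots$ of finite codimension, and probabilities $\lambda_n$ with finite supports $A_n\subset S_{Y_n}$. By Lemma 6 we can require
$$\Big\|\int\delta\,d\lambda_n-\delta(\theta)\Big\|\le2^{-n}\ \text{ in case (i)},\qquad\Big\|\int\delta^\infty d\lambda_n\Big\|\le2^{-n}\ \text{ in case (ii)}.$$

In case (ii) we also require the vectors $\delta^\infty(a)$, $a\in A_n$, to be linearly independent. To achieve this, take a nontrivial relation $\sum c_a\delta^\infty(a)=0$, with the sign chosen so that $\sum c_a\ge0$. Some $k$-homogeneous polynomial is positive on $A_n$, so some $c_a$ is negative. Add to $\lambda_n$ the largest multiple of $(c_a)$ that keeps it nonnegative, and divide by the new mass, which is at least one. This preserves the estimate and reduces the support, so finitely many repetitions suffice.

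Put $E_n:=\operatorname{span}(A_1\cup\dots\cup A_n)$. Intersecting $Y_n$ with the kernels of finitely many functionals that almost norm $E_n$, we obtain $Y_{n+1}$ such that $\|x+y\|\ge\|x\|/2$ for $x\in E_n$ and $y\in Y_{n+1}$. In particular,

$$\operatorname{dist}(A_n,A_l)\ge\tfrac12\qquad(n\ne l). \tag{10}$$

(i) Let $f=1/n$ on $A_n$ and $f=+\infty$ elsewhere. By (10), its domain is closed and discrete, so $f$ is lsc. The infimum $0$ is not attained, while the measures $\lambda_n$ show that $\overline{\mathrm{co}}_kf(\delta(\theta))=0$.

(ii) Let $f$ be $0$ on the closed set $A:=\{\theta\}\cup\bigcup_n2^nA_n$ and $+\infty$ elsewhere. By (10), the directions of a sequence in $A$ tending to infinity cannot converge. Hence $f_k^\infty=+\infty$ off $\theta$. Put
$$D_n:=2^{-nk}\int\big(\delta(2^na)-\delta(\theta)\big)\,d\lambda_n(a).$$
Since $\langle P,D_n\rangle=\sum_{j=1}^k2^{-n(k-j)}\int P_j\,d\lambda_n$, we have $\|D_n\|=O(2^{-n})$. The partial sums of $T:=\delta(\theta)+\sum_nD_n$ lie in $\operatorname{co}\delta(A)$, so $T$ is a relaxed minimizer.

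Suppose that $T=[\mu,0]$ with $\mu$ carried by $A$. Let $Q_n$ be a projection onto $E_n$ that vanishes on $Y_{n+1}$, and let $Q_0=0$. The operator $Q_n-Q_{n-1}$ fixes the points of $A_n$ and annihilates $A_l$ for $l\ne n$. Testing with all $k$-homogeneous polynomials composed with this operator, we find
$$\sum_{a\in A_n}2^{nk}\mu(\{2^na\})\,\delta^\infty(a)=\sum_{a\in A_n}\lambda_n(\{a\})\,\delta^\infty(a).$$
By linear independence, $2^{nk}\mu(2^nA_n)=1$ for every $n$. Thus $\int\|x\|^kd\mu=+\infty$, which contradicts admissibility. ∎

## 5. Discretization of the representing measures

We examine here what remains of (F4) when all moments up to a given degree are prescribed on $X$. Atomic representations need not exist if the atoms must stay in a prescribed closed set, as the separable states of [11] show. On the other hand, countable and integral convexification were recently shown to agree for the entanglement entropy [15]. The next result holds in every Banach space and allows the atoms to move slightly.

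**PROPOSITION 8.** *Let $k\le3$, let $(\mu,0)$ be admissible, let $f$ be finite and continuous, and let $\varepsilon>0$. Then there is an admissible pair $(\mu',0)$, with $\mu'$ carried by a countable set, such that*
$$[\mu',0]=[\mu,0],\qquad\int f\,d\mu'\le\int f\,d\mu+\varepsilon.$$

*Proof.* We first let $\xi$ be a random vector with Radon law in a ball $a+\rho B_X$. We construct a countably carried law in $a+2\rho B_X$ that has the same moments up to degree three.

Take successively refining countable Borel partitions $\mathcal F_n$, $n\ge0$, of the support, with cells of diameter at most $4^{-n-1}\rho$. Put $\xi_n:=\mathbb E[\xi\mid\mathcal F_n]$ and $d_n:=\xi_n-\xi_{n-1}$. Then $\xi_n\to\xi$ uniformly off a null set, and $\|d_n\|\le4^{-n}\rho$.

Let $\zeta_0:=\xi_0$. For $n\ge1$, let $\zeta_n$ be the sum of $\xi_{n-1}$ and $2^n$ copies of $d_n$ that are conditionally independent given $\mathcal F_{n-1}$. Each $\zeta_n$ takes countably many values, all in $a+2\rho B_X$.

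Fix $P\in\mathcal P_3$ and write $p_n:=\mathbb EP(\xi_n)$. In the multilinear expansion of $P(\zeta_n)$, a term involving two different copies of $d_n$ contains some copy exactly once. Such a term has mean zero. Therefore
$$\mathbb EP(\zeta_n)=p_{n-1}+2^n(p_n-p_{n-1}).$$
With $w_n:=\prod_{j>n}(1-2^{-j})$, this becomes
$$w_np_n-w_{n-1}p_{n-1}=(w_n-w_{n-1})\,\mathbb EP(\zeta_n).$$
Since $w_n$ increases to $1$, summation gives
$$\mathbb EP(\xi)=w_0\,\mathbb EP(\zeta_0)+\sum_{n\ge1}(w_n-w_{n-1})\,\mathbb EP(\zeta_n).$$
The corresponding mixture of the laws of the $\zeta_n$ is the desired law.

In general, split the support of $\mu$ into countably many Borel pieces. Choose them so that each lies in a ball $a_i+\rho_iB_X$ with $\rho_i\le1$, where $f$ oscillates by at most $\varepsilon$ on $a_i+2\rho_iB_X$. Treat each piece as above and add the results. On each piece norms change by at most $3$, so the moment of order $k$ remains finite. ∎

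Degree three is optimal in every infinite-dimensional space.

*Example 2.* Let $k\ge4$, and let $(e_n,\phi_n)$ be a biorthogonal sequence with $\|e_n\|\le2^{-n}$. Put $\xi:=\sum_n\epsilon_ne_n$ and $T:=\mathbb E\delta(\xi)$. Then $T$ is not a countable convex combination $\sum_i\lambda_i\delta(x_i)$.

*Proof.* Suppose that it is, with $\lambda_1>0$. Testing with $(\phi_n^2-1)^2$ gives $\phi_n(x_1)^2=1$ for all $n$. Testing with $\phi_n\phi_l$ shows that the sequences $(\sqrt{\lambda_i}\,\phi_n(x_i))_i$ are orthonormal in $\ell^2$. Bessel's inequality then gives $\lambda_1\sum_n\phi_n(x_1)^2\le1$, a contradiction. ∎

## 6. Final formulas

We begin with bounded domains, for which no asymptotic term is needed.

**THEOREM 9.** *Let $k\ge1$. The following are equivalent:*

(i) *$X$ has a separating polynomial of degree at most $k$;*

(ii) *for every lsc $f$ with bounded domain,*
$$M_k^0\cap\operatorname{argmin}\overline{\mathrm{co}}_kf=\operatorname{co}\delta(\operatorname{argmin}f);$$

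(iii) *every lsc $f$ with bounded domain attains its infimum whenever $\overline{\mathrm{co}}_kf$ has a minimizer of finite rank.*

*If $X$ has the AP, they are also equivalent to each of the following:*

(iv) *for every such $f$, the minimizers of $\overline{\mathrm{co}}_kf$ are the points $\int\delta\,d\mu$, where $\mu$ is a probability carried by $\operatorname{argmin}f$;*

(v) *$\overline{\mathrm{co}}_kf$ is exact for every such $f$.*

*Proof.* The right-hand side of (8) equals $\inf f$ exactly when $\mu$ is carried by $\operatorname{argmin}f$ and $\nu$ by $\operatorname{argmin}f_k^\infty$. So (8) and Proposition 5(a) give (i)⇒(ii) and, under the AP, (i)⇒(iv). The implications (ii)⇒(iii) and (iv)⇒(v)⇒(iii) are immediate. Proposition 7(i) gives (iii)⇒(i). ∎

For general functions, the counterparts of (2) are

$$M_k^0\cap\operatorname{argmin}\overline{\mathrm{co}}_kf=\operatorname{co}\delta(\operatorname{argmin}f)+\operatorname{co}\delta^\infty(\operatorname{argmin}f_k^\infty) \tag{11}$$

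and

$$\operatorname{argmin}\overline{\mathrm{co}}_kf=\left\{[\mu,\nu]\ \middle|\ \begin{array}{l}(\mu,\nu)\text{ admissible},\\ \operatorname{supp}\mu\subset\operatorname{argmin}f,\ \operatorname{supp}\nu\subset\operatorname{argmin}f_k^\infty\end{array}\right\}. \tag{12}$$

Their right-hand sides involve no closure, no approximate minimizer, and no conjugate function.

**THEOREM 10.** *Let $k$ be even.*

(i) *If $X$ has a $k$-homogeneous separating polynomial, then (11) holds for every lsc $f$. If $X$ also has the AP, then (12) holds and $\overline{\mathrm{co}}_kf$ is exact for every lsc $f$.*

(ii) *If (12) holds for every lsc $f$, then $X$ has a $k$-homogeneous separating polynomial.*

*Proof.* The formulas in (i) follow from (8) and Proposition 5(b), as in the preceding proof. For (11) we also use that $\delta^\infty(\operatorname{argmin}f_k^\infty)$ is a cone containing $0$. Since $k\ge2$, the mean of $[\mu,\nu]$ is the barycenter of $\mu$. Hence (12) implies exactness. Assertion (ii) follows from Proposition 7(ii). ∎

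The next statement needs no approximation hypothesis.

**COROLLARY 11.** (i) *There is an even $k$ such that (11) holds for every lsc $f$ if and only if $X$ has a separating polynomial.*

(ii) *For $k=2$, each of (11), (12), and exactness holds for every lsc $f$ if and only if $X$ is isomorphic to a Hilbert space.*

*Proof.* If $P$ is separating of degree $d$, then a multiple of $\sum_{j=1}^dP_j^{\,2\cdot d!/j}$ is separating and homogeneous of degree $2\cdot d!$. So (i) follows from Theorems 9 and 10.

The even part of a separating polynomial of degree at most three is a quadratic form defining an equivalent Hilbert norm. Conversely, a space isomorphic to a Hilbert space has a separating quadratic form and the AP. Each of the three properties in (ii) implies Theorem 9(iii), so the same two theorems prove (ii). ∎

*Example 3.* Let $f=\min\{1,\|\cdot\|\}$ on a Hilbert space. Every point minimizes $\overline{\mathrm{co}}f=0$. Here $\operatorname{argmin}f=\{\theta\}$ and $f_2^\infty=0$. By (12), the minimizers of $\overline{\mathrm{co}}_2f$ are the pairs $(\theta,\Sigma)$ with $\Sigma$ positive semidefinite and of trace class. The asymptotic term is present, but it does not affect the mean.

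**COROLLARY 12.** *Let $X$ be an infinite-dimensional $L^p$ space, $1\le p<\infty$.*

(i) *The relaxation $\overline{\mathrm{co}}_kf$ is exact for every lsc $f$ if and only if $p$ is an even integer and $p\le k$.*

(ii) *For even $k$, formula (12) holds for every lsc $f$ if and only if $p$ is an even integer dividing $k$.*

*Proof.* The space has the AP, and $\|\cdot\|^p$ is a polynomial when $p$ is even. Theorem 10 then gives sufficiency in (ii), as well as exactness at order $p$. If $k\ge p$, then by (4) a minimizer of $\overline{\mathrm{co}}_kf$ restricts on $\mathcal P_p$ to a minimizer of $\overline{\mathrm{co}}_pf$ with the same mean. This gives sufficiency in (i).

For necessity, note that $X$ contains $\ell^p$ isometrically. It is classical that $\ell^p$ has a separating polynomial of degree at most $k$ only if $p$ is an even integer and $p\le k$; see [4, Chapter V] and [9, 12]. Together with Theorem 9, this proves (i).

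By Theorem 10(ii), it remains to show that a $k$-homogeneous separating polynomial $q$ on $\ell^p$ forces $p\mid k$. For $n\le N$, let $g_N(n)$ be the average of $q(\sum_{i\in A}e_i)$ over the $n$-element sets $A\subset\{1,\dots,N\}$. Multilinear expansion shows that $g_N$ is a polynomial in $n$ of degree at most $k$. It satisfies $n^{k/p}\le g_N(n)\le Cn^{k/p}$, with $C$ independent of $N$. A subsequence of $(g_N)$ converges to a polynomial that obeys these bounds for all $n$. Hence $k/p$ is an integer. ∎

Exactness and (12) are isomorphic invariants. Thus Corollary 12 also holds for $W^{1,p}(\mathbb R^d)$, $1<p<\infty$, which is isomorphic to $L^p(\mathbb R^d)$.

Our last result determines when series can replace integrals.

**THEOREM 13.** *Let $k\ge2$. The following are equivalent:*

(i) *$k\le3$ and $X$ is isomorphic to a Hilbert space;*

(ii) *for every finite continuous $f$ with $f(x)/\|x\|^k\to+\infty$ as $\|x\|\to\infty$, and every $T\in M_k$,*
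$$\overline{\mathrm{co}}_kf(T)=\inf\Big\{\sum_{i=1}^\infty\lambda_if(x_i)\ \Big|\ \lambda_i\ge0,\ \sum_{i=1}^\infty\lambda_i=1,\ \sum_{i=1}^\infty\lambda_i\delta(x_i)=T\Big\}.$$

*Proof.* Assume (i). The inequality "$\le$" follows from (4). For the reverse inequality, suppose that the left-hand side is finite and take $(\mu_n)$ as in (5). The growth of $f$ makes $\|x\|^k$ uniformly integrable with respect to these measures. If $q\ge\|\cdot\|^2$ is a continuous quadratic form and $R$ is given by Lemma 3, then
$$\limsup_n\int\|x-Rx\|^2d\mu_n\le\|q\|\varepsilon.$$
So (F3) applies, with $K$ the closure of $R(LB_X)$ for large $L$. By uniform integrability and lower semicontinuity, a subsequential limit $\mu$ satisfies $T=[\mu,0]$ and $\int f\,d\mu\le\overline{\mathrm{co}}_kf(T)$. Proposition 8 now gives (ii).

If $k\ge4$, take $f=\|\cdot\|^{k+1}$ and $T$ as in Example 2. The left-hand side in (ii) is finite by (8), and the right-hand side is $+\infty$.

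If $k\le3$ and $X$ is not isomorphic to a Hilbert space, then $X$ has no separating polynomial of degree at most $k$. Take $f=(\|\cdot\|-1)^4$ and $T=\delta(\theta)$. The left-hand side is $0$ by Lemma 6(i). Testing with $\phi^2$, $\phi\in X^*$, shows that every representation of $T$ is concentrated at $\theta$. So the right-hand side is $1$. ∎

*Remark 1.* (i) The AP enters only through Lemma 3. For $k\ge4$ we do not know whether it can be removed from Theorem 9(iv)–(v) or from the second part of Theorem 10(i).

(ii) The divisibility condition in Corollary 12(ii) comes from the finite $k$th moment required in (12). By part (i) of that corollary, it is not needed for exactness.

**Conclusion.** The weak compactness behind the known versions of (2) can be dispensed with once higher moments are kept, provided that the space is suitable. At order two, the condition is the RNP for weakly lsc functions satisfying (3), and isomorphism with a Hilbert space for arbitrary norm lsc functions bounded from below. At higher orders it is the existence of a separating polynomial, with the AP assumed when minimizers of infinite rank are included.
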